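# Sharp bounds for discrete approximations of hyper Dirichlet processes: the general decomposable model

Claude

*Autonomous unpublished manuscript*

**Abstract**

A hyper Dirichlet process on a decomposable graph is the hyper Markov combination of Dirichlet processes assigned to the cliques. When the sample space of each vertex is divided into finitely many cells, two random tables arise: the discretized process, and the hyper Dirichlet table with discretized parameters. For two cliques and under a continuity assumption, Asci, Nappo and Piccioni coupled these tables so that their expected $\ell^1$ distance vanishes as the cells shrink.

We determine the cost of the best coupling, up to constants, for every decomposable graph, all consistent parameter measures on Borel spaces and all finite partitions. It is of the order of the distance between the two mean tables plus an explicit collision term. The constants depend only on the number of cliques and on an upper bound for the total mass. For shrinking partitions of Polish spaces, the cost vanishes if and only if the distance between the means does, whereas weak convergence to the process needs no further assumption. For positive $C^2$ densities on a cube, uniform grids and connected graphs with a cut vertex, we also find the exact leading term of the cost.

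MSC: 60G57; 60B10; 62F15; 62H22.
Keywords: hyper Dirichlet process; decomposable graph; Pólya sequence; optimal coupling; rate of convergence.

## 1 Introduction

Dawid and Lauritzen [5] showed that consistent laws for the clique marginals of a random distribution on a decomposable graph have a unique hyper Markov combination. For finite sample spaces, combining Dirichlet laws gives the hyper Dirichlet law. For general sample spaces, the natural ingredients are Ferguson's Dirichlet processes [7], and the result is a hyper Dirichlet process. Grouping the sample points into cells turns a Dirichlet process into a Dirichlet table. The analogous statement for hyper Dirichlet processes is false, because grouping can destroy conditional independence.

Asci, Nappo and Piccioni [2] proved that it becomes true in the limit for the graph $1-2-3$ and Euclidean sample spaces. They assume that the conditional parameter measure of the third component given the second is continuous in total variation. Their Theorems 4 and 14 give couplings with vanishing expected $\ell^1$ distance, and their Theorems 5 and 15 deduce weak convergence. They remark that the argument extends to other graphs when the separator marginals are diffuse, and leave the general case open because of the atoms on the separators. Later Heinz [8] gave conditions under which an ordinary Dirichlet process is hyper Markov on a decomposable graph. We know of no earlier convergence theorem for the general case, and of no lower bound for the error.

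Let $W$ be the cost of the best coupling of the two tables, $\Delta$ the distance between their means, and $\alpha$ the total mass of the parameter. Our main result, Theorem 6, states that
$$L^{-1}(\Delta+\alpha\kappa)\le W\le L(\Delta+\alpha\kappa),$$
where $L$ depends only on the number of cliques and on an upper bound for $\alpha$. Here $\kappa$ is the probability of an explicit event for two independent draws from the mean of the process. For the graph $1-2-3$, the event is that their middle components are distinct but share a cell, while their first components, and also their third components, fall in different cells. The decomposable graph, the atoms and the finite partitions are arbitrary, and no continuity is assumed.

For shrinking partitions of Polish spaces it follows that $W\to0$ exactly when $\Delta\to0$. This condition can fail, but we show that weak convergence holds regardless. For positive $C^2$ densities and uniform grids on a cube, the rate of convergence is governed by the size of the smallest separator.

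The upper bound does not come from an explicit coupling. We pass from one law to the other by adding observations to the parameter one at a time, in the manner of Lindeberg's method. The first order effect of each step cancels, because the two predictive tables have the same clique marginals. The remainder is controlled by exchanging two independent configurations on their clusters of disagreement, an idea due to van den Berg [3].

Section 2 constructs the process and proves that it is conjugate. Section 3 contains the two-sided bound, Section 4 the convergence theorems, and Section 5 the rates.

## 2 The hyper Dirichlet law and process for a decomposable graph

Let $\mathcal G$ be a decomposable graph with finite vertex set $V$ and $k$ cliques. Fix a junction tree $T$, that is, a tree on the cliques in which those containing any given vertex form a subtree [9]. The separator $S_e$ of an edge $e$ is the intersection of its two endpoints. For a subtree $U$, let $V_U$ be the union of its cliques. Removing an edge $e$ of $U$ leaves two subtrees $U',U''$. For $U=T$ we call their vertex sets $A_e,B_e$. Then $A_e\cap B_e=S_e$, and $S_e$ separates $A_e\setminus S_e$ from $B_e\setminus S_e$.

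Any clique can be taken as the root $C_1$. Number the others so that parents precede children, and put
$$H_i=C_1\cup\dots\cup C_i,\qquad S_i=C_i\cap H_{i-1},\qquad R_i=C_i\setminus S_i,$$
with $S_1=\emptyset$. For $i\ge2$, $S_i$ is the separator between $C_i$ and its parent.

Each vertex carries a Borel space $\mathcal X_v$, and $\mathcal X=\prod_v\mathcal X_v$. Subscripts denote components and marginals, and a subscript $U$ stands for $V_U$. A *parameter* is a family $\rho=(\rho_C)$ of finite measures on the clique spaces which agree on common margins. Their total mass is $\alpha>0$. If $Q_i$ is the conditional distribution of $x_{R_i}$ given $x_{S_i}$ under $\rho_{C_i}/\alpha$, set
$$Q[\rho](dx)=\prod_{i=1}^kQ_i(dx_{R_i}\mid x_{S_i}).\tag{1}$$
By [5, Section 2], this is the only Markov distribution with clique marginals $\rho_C/\alpha$, so it does not depend on the root. It has the global Markov property: two sets of components separated by a third are conditionally independent given the third.

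Write $\rho+\delta_x$ for the parameter $(\rho_C+\delta_{x_C})$, and let $\rho'=\rho+\sum_{l\le m}\delta_{x_l}$. Passing from $\rho$ to $\rho'$ changes $Q_i(\cdot\mid s)$ only when $s$ is one of the $x_{l,S_i}$. If $U$ has at least one edge, rooting $T$ in $U$ therefore gives
$$Q[\rho']_U=\frac{\alpha}{\alpha+m}Q[\rho]_U\quad\text{on }\{y:\ y_{S_e}\ne x_{l,S_e}\text{ for all edges }e\text{ of }U\text{ and all }l\}.\tag{2}$$
It also follows from (1) that
$$Q[\rho'](\{y\})\ge\prod_C\frac{\rho'_C(\{y_C\})}{\alpha+m}.\tag{3}$$

We denote Dirichlet laws by $Di$, allowing zero entries, and laws of Dirichlet processes by $DI$. A *sample* from a random distribution $P$ is a sequence which, given $P$, is i.i.d. with distribution $P$. An infinite sample from $DI(\varphi)$ is a Pólya sequence with parameter $\varphi$. Given its first $m$ terms, the rest is a Pólya sequence whose parameter is $\varphi$ plus unit masses at those terms [4].

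The first part of the next proposition is an instance of [5, Theorem 3.9]. For two cliques, the third part is [2, Proposition 12].

**Proposition 1** *For every parameter $\rho$ the following hold.*

*i) There is a unique law $HDI(\rho)$ under which $P$ is almost surely Markov, $P_C\sim DI(\rho_C)$ for every clique, and $P_A\perp P_B\mid P_{A\cap B}$ for every decomposition $(A,B)$ of $\mathcal G$.*

*ii) A sample $Z^m=(Z_1,\dots,Z_m)$ from $P$ has a Markov distribution on $\prod_v\mathcal X_v^m$. In particular $EP=Q[\rho]$.*

*iii) Given $Z^m$, the law of $P$ is $HDI(\rho+\sum_{l\le m}\delta_{Z_l})$.*

**Proof.** The laws of the Pólya sequences with parameters $\rho_C$ are consistent. Let $\mathbf Z=(Z_l)_{l\ge1}$ be distributed according to their Markov combination $\Pi[\rho]$ on $\prod_v\mathcal X_v^{\mathbb N}$. A finite permutation of the indices preserves both the Markov property and the clique marginals, so $\mathbf Z$ is exchangeable. By de Finetti's theorem it is a sample from some $P$, and $P_C\sim DI(\rho_C)$.

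Let $(A,B)$ be a decomposition and $S=A\cap B$. Since $P_A$ and $P_B$ are functions of $\mathbf Z_A$ and $\mathbf Z_B$, they are independent given $\mathbf Z_S$. Also $P\perp\mathbf Z_S\mid P_S$, and $P_S$ is a function of $\mathbf Z_S$. Hence $P_A\perp P_B\mid P_S$.

The relation $\mathbf Z_A\perp\mathbf Z_B\mid\mathbf Z_S$ survives further conditioning on a function of $\mathbf Z_A$ and a function of $\mathbf Z_B$. Thus, given any subfamily of the $Z_l$, the remaining ones almost surely have a Markov distribution. In particular $P$, which is the distribution of $Z_1$ given $(Z_l)_{l\ge2}$, is Markov. This proves existence in i), and uniqueness is the theorem of [5] just quoted.

The updating rule for Pólya sequences gives $Z^m_{R_i}\perp\mathbf Z_{S_i}\mid Z^m_{S_i}$. Together with $\mathbf Z_{R_i}\perp\mathbf Z_{H_{i-1}}\mid\mathbf Z_{S_i}$, this yields
$$Z^m_{R_i}\perp\mathbf Z_{H_{i-1}}\mid Z^m_{S_i},\qquad i=2,\dots,k.$$
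These relations imply ii), and also $Z^m\perp\mathbf Z_{C_1}\mid Z^m_{C_1}$. The root is arbitrary, so given $Z^m$ each clique marginal of $(Z_l)_{l>m}$ is a Pólya sequence with updated parameter. We have seen that the conditional distribution of $(Z_l)_{l>m}$ is Markov. It is therefore $\Pi[\rho+\sum_{l\le m}\delta_{Z_l}]$, which proves iii). ■

For a parameter $\theta$ on finite spaces this law is the hyper Dirichlet law $HDi(\theta)$, that is, the law of
$$G(z)=\prod_{i=1}^kK_i(z_{R_i}\mid z_{S_i}),\qquad K_i(\cdot\mid s)\sim Di(\theta_{C_i}(s,\cdot))\ \text{ independently.}\tag{4}$$
Rows with zero parameter are fixed arbitrarily. Indeed, updating the rows shows that samples from (4) have the predictive distributions prescribed by Proposition 1.

## 3 The cost of coupling the process with its discrete approximation

Fix a finite measurable partition $I_v$ of each $\mathcal X_v$, and let $I=\prod_vI_v$. We write $\bar x\in I$ for the cell of $x$, and a bar over a measure denotes its image under $x\mapsto\bar x$. The norm of a table is the sum of the absolute values of its entries. Put
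$$P\sim HDI(\rho),\qquad G\sim HDi(\bar\rho),\qquad Q=Q[\rho],\qquad\tilde Q=Q[\bar\rho].$$
The tables $\bar Q=E\bar P$ and $\tilde Q=EG$ have the same clique marginals. Define
$$W=\inf E\|\bar P-G\|,\qquad\Delta=\|\bar Q-\tilde Q\|,$$
where the infimum is over all couplings.

For $x,x'\in\mathcal X$ consider the sets
$$D=\{v:x_v\ne x'_v\},\qquad\bar D=\{v:\bar x_v\ne\bar x'_v\}\subset D,$$
regarded as induced subgraphs of $\mathcal G$. Let $\mathcal B$ be the set of pairs for which *some connected component of $D$ contains two different connected components of $\bar D$*, and set
$$\kappa=(Q\otimes Q)(\mathcal B).$$

We need two localized versions of $\mathcal B$. For an edge $e$ of $T$, both require $\bar D\cap S_e=\emptyset$.

- $\mathcal B_e$ further requires that some component of $D$ meet both $\bar D\cap A_e$ and $\bar D\cap B_e$.
- $\mathcal B_{U,e}$, for a subtree $U$ containing $e$, further requires that $\bar D$ meet both $V_{U'}$ and $V_{U''}$, and that $D$ meet the separator of every edge of $U$. This event depends only on $(x_U,x'_U)$.

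Then
$$\mathcal B=\bigcup_e\mathcal B_e,\qquad\mathcal B_e=\bigcup_{U\ni e}\mathcal B_{U,e}.\tag{5}$$
Indeed, $D\cap V_U$ is connected on $\mathcal B_{U,e}$, so $\mathcal B_{U,e}\subset\mathcal B_e\subset\mathcal B$. Conversely, let $u,v$ lie in one component of $D$ and in different components of $\bar D$. On a path of $T$ from a clique containing $u$ to one containing $v$, some separator $S_e$ misses $\bar D$, and so $\mathcal B_e$ occurs. Finally, on $\mathcal B_e$, the cliques meeting the relevant component of $D$ form a subtree $U\ni e$ whose separators all meet that component.

For a probability table $\mu$ on $I$, put $\mu^e=\mu_{A_e}\mu_{B_e}/\mu_{S_e}$, with $0/0=0$. Markov tables satisfy $\mu=\mu^e$. If $U\ni e$, then $(\mu^e)_U=\mu_{U'}\mu_{U''}/\mu_{S_e}$. Changing first the marginal on $U'$ and then the conditional on $U''$ shows that
$$\|(\mu^e)_U-(\nu^e)_U\|\le\|\mu_{U'}-\nu_{U'}\|+\|\mu_{U''}-\nu_{U''}\|+\|\mu_{S_e}-\nu_{S_e}\|.\tag{6}$$

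The first lemma uses the exchange argument of [3].

**Lemma 2** *Let $M$ be a Markov distribution on $\mathcal X$ and $\mu=\bar M$. For every edge $e$ and every $c\in I_{S_e}$,*
$$\mu_{S_e}(c)\sum_{z:z_{S_e}=c}|\mu(z)-\mu^e(z)|\le2(M\otimes M)(\mathcal B_e\cap\{\bar x_{S_e}=c\}).$$

**Proof.** Let $\Lambda$ be the union of the components of $D$ that meet $\bar D\cap B_e$. Obtain $(y,y')$ from $(x,x')$ by exchanging the coordinates in $\Lambda$. This involution preserves $D$ and $\bar D$, hence $\mathcal B_e$. It also preserves $\Omega=\{\bar x_{S_e}=\bar x'_{S_e}=c\}$.

It preserves $M\otimes M$ as well. To see this, fix the values of $D$ and $\bar D$, and thus of $\Lambda$. The set $V\setminus D$ separates $\Lambda$ from $D\setminus\Lambda$. Given a common value of $x$ and $x'$ on $V\setminus D$, the four blocks $x_\Lambda,x'_\Lambda,x_{D\setminus\Lambda},x'_{D\setminus\Lambda}$ are therefore independent, and the first two have the same distribution. So the exchange preserves the measure on $\{x_{V\setminus D}=x'_{V\setminus D}\}$, and on its invariant subset where $D$ and $\bar D$ take the fixed values.

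Under $M\otimes M$ restricted to $\Omega$, the maps $\bar x$ and $(\bar x_{A_e},\bar x'_{B_e})$ have images $\mu_{S_e}(c)\mu$ and $\mu_{S_e}(c)\mu^e$, both restricted to $\{z_{S_e}=c\}$. On $\Omega\setminus\mathcal B_e$ we have $\Lambda\cap\bar D=\bar D\cap B_e$, so $\bar y=(\bar x_{A_e},\bar x'_{B_e})$. Thus $\Omega\setminus\mathcal B_e$ contributes equally to the two images, and the bound follows. ■

For the rest of the section fix $a\ge1$ with $\alpha\le a$. The symbol $\lesssim$ denotes an inequality up to a constant depending only on $k$ and $a$.

Given points $Z_1,\dots,Z_m$, put $\rho_m=\rho+\sum_{l\le m}\delta_{Z_l}$, and let $Q^{(m)},\tilde Q^{(m)},\Delta_m$ be the objects $Q,\tilde Q,\Delta$ associated with $\rho_m$. For $c\in I_{S_e}$, let $N(c)$ count the $l\le m$ with $\bar Z_{l,S_e}=c$. Set
$$Y_m(U,e)=\int_{\mathcal B_{U,e}}\frac{m+1}{N(\bar x_{S_e})+1}\,Q^{(m)}(dx)\,Q^{(m)}(dx').$$

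**Lemma 3** *For every $m\ge1$ and all points $Z_1,\dots,Z_m$,*
$$\Delta_m\lesssim\frac\Delta m+\sum_{U,e}Y_m(U,e).$$

**Proof.** Write $\mu=\bar Q^{(m)}$ and $\nu=\tilde Q^{(m)}$. Since $\mu_{S_e}(c)\ge N(c)/(\alpha+m)$, Lemma 2 and (5) give
$$\xi_e:=\sum_{z:N(z_{S_e})\ge1}|\mu(z)-\mu^e(z)|\lesssim\sum_{U\ni e}Y_m(U,e).$$

Let $\varepsilon(U)=\|\mu_U-\nu_U\|$, which is zero if $U$ is a single clique. For larger $U$, consider first the cells $z_U$ with $N(z_{S_e})=0$ for every edge $e$ of $U$. By (2), applied to both $\rho$ and $\bar\rho$, on these cells
$$\mu_U-\nu_U=\frac\alpha{\alpha+m}(\bar Q_U-\tilde Q_U).$$
On the cells with $N(z_{S_e})\ge1$ we compare both tables with $(\mu^e)_U$. As $\nu=\nu^e$ and $\mu_{S_e}=\nu_{S_e}$, inequality (6) gives
$$\varepsilon(U)\le\frac{a\Delta}m+\sum_{e\in U}\bigl(\xi_e+\varepsilon(U')+\varepsilon(U'')\bigr).$$
Induction on the size of $U$ now bounds $\varepsilon(T)=\Delta_m$. ■

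From now on $Z_1,Z_2,\dots$ is a sample from $P$. Let $J_m$ be the number of distinct values among $Z_{1,C},\dots,Z_{m,C}$, summed over the cliques, and let $\omega_m=(J_m/m)^{1/2}$.

**Lemma 4** *For $m\ge1$ and $Y_m=Y_m(U,e)$,*
$$EY_m\lesssim\alpha\kappa,\qquad E\min(Y_m,\omega_m)\lesssim\alpha\kappa\,m^{-1/(72k)}.$$

**Proof.** Put $(X,X')=(Z_{m+1},Z_{m+2})$ and $\mathcal A=\{(X,X')\in\mathcal B_{U,e}\}$. By exchangeability, Proposition 1 and (2),
$$\Pr(\mathcal A)=\frac\alpha{\alpha+1}(Q\otimes Q)(\mathcal B_{U,e})\le\alpha\kappa.\tag{7}$$
Likewise, given $Z^m$, the distribution of $(X_U,X'_U)$ agrees on $\mathcal B_{U,e}$ with $\frac{\alpha+m}{\alpha+m+1}Q^{(m)}_U\otimes Q^{(m)}_U$. Hence, for any function $\phi\ge0$ of $Z^m$,
$$E[Y_m\phi]\le2E[1_{\mathcal A}\,h\,\phi],\qquad h=\frac{m+1}{N(\bar X_{S_e})+1}.\tag{8}$$

Let $E'$ and $\Pr'$ denote conditioning on $(X,X')=(x,x')\in\mathcal B_{U,e}$. Under this conditioning, $Z^m$ is a sample from $HDI(\rho+\delta_x+\delta_{x'})$. Let $N_*$ be the least of the $2k$ counts $\#\{l\le m:Z_{l,C}=x_C\}$ and $\#\{l\le m:Z_{l,C}=x'_C\}$.

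A binomial variable $B$ with parameters $m,p$ satisfies
$$E\Bigl(\frac{m+1}{B+1}\Bigr)^2\le2E\frac{(m+1)(m+2)}{(B+1)(B+2)}\le\frac2{p^2}.$$
By Jensen's inequality, the corresponding moment of order $s\in(0,2]$ is at most $2p^{-s}$. Each of our counts is a mixed binomial with $p\sim Beta(b,b')$ and $b'\le a+1$, where $b'=0$ means $p=1$. For $N(\bar x_{S_e})$ we have $b\ge2$, because $\bar x_{S_e}=\bar x'_{S_e}$. For the other counts $b\ge1$. Consequently
$$E'h^{3/2}\lesssim1,\qquad E'\Bigl(\frac{m+1}{N_*+1}\Bigr)^{1/2}\lesssim1.\tag{9}$$
Taking $\phi=1$ in (8) proves the first bound.

For the second take $\phi=\min(1,\omega_m/Y_m)$. The probability that $Z_{l,C}$ differs from $x_C$, $x'_C$ and all its predecessors is at most $a/(l+1)$. Thus $E'J_m\lesssim\log(m+1)$ and $E'\omega_m\lesssim m^{-1/3}$.

Let $\eta=1/(12k)$. By (9), $\Pr'(N_*<m^{1-\eta})\lesssim m^{-\eta/2}$. On the complementary event, keep only the point $(x,x')$ in the integral defining $Y_m$. By (3),
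$$Y_m\ge\Bigl(\frac{N_*}{\alpha+m}\Bigr)^{2k}\gtrsim m^{-1/6}.$$
It follows that $E'\phi\lesssim m^{-\eta/2}+m^{1/6}m^{-1/3}\lesssim m^{-\eta/2}$. Since $\phi\le1$, Hölder's inequality gives
$$E'[h\phi]\le(E'h^{3/2})^{2/3}(E'\phi)^{1/3}\lesssim m^{-\eta/6}.$$
Now use (7) and (8). ■

The last lemma says that, up to a small error, the effect of one observation on a hyper Dirichlet law is a sum of clique terms. Let $\Phi$ be a 1-Lipschitz function on the probability tables over $I$, and let $F(\theta)$ be its mean under $HDi(\theta)$.

**Lemma 5** *Let $\theta$ be a parameter on $I$ with total mass $t$, and put $w_C(z)=\min(2,\theta_C(z_C)^{-1/2})$. There are functions $g_i$ such that, whenever all the $\theta_C(z_C)$ are positive,*
$$\Bigl|F(\theta+\delta_z)-F(\theta)-\sum_ig_i(z_{C_i})\Bigr|\le\frac{2k}{1+t}\sum_Cw_C(z).$$

**Proof.** In this proof $G\sim HDi(\theta)$ is represented as in (4). Adding $\delta_z$ changes only the laws of the rows $K_i(\cdot\mid z_{S_i})$. Put $t_i=\theta_{S_i}(z_{S_i})$, with $t_1=t$. The new law of the $i$th row has two standard descriptions. It has density
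$$\ell_i=K_i(z_{R_i}\mid z_{S_i})\,t_i/\theta_{C_i}(z_{C_i})$$
with respect to the old law. It is also the law of
$$(1-\beta_i)K_i(\cdot\mid z_{S_i})+\beta_i\delta_{z_{R_i}},$$
where $\beta_i\sim Beta(1,t_i)$ is independent of everything else.

Let $G^{(i)}$ be obtained from $G$ by making this substitution in the $i$th factor only. Then $g_i=E[\Phi(G^{(i)})-\Phi(G)]$ depends on $z$ only through $z_{C_i}$. Updating the rows in the order $k,\dots,1$ gives
$$F(\theta+\delta_z)-F(\theta)=\sum_iE\bigl[\ell_{i+1}\cdots\ell_k\,(\Phi(G^{(i)})-\Phi(G))\bigr].$$
We have $\|G^{(i)}-G\|\le2\beta_iG_{S_i}(z_{S_i})$. The right side is independent of $\ell_{i+1},\dots,\ell_k$, and its mean is
$$\frac{2t_i}{t(1+t_i)}\le\frac2{1+t}.$$
The $\ell_j$ are independent and nonnegative, with mean one and variance at most $1/\theta_{C_j}(z_{C_j})$. Hence
$$E|\ell_{i+1}\cdots\ell_k-1|\le\sum_{j>i}E|\ell_j-1|\le\sum_Cw_C(z).$$
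Summing over $i$ proves the lemma. ■

We can now prove the main result.

**Theorem 6** *For every $k$ and $a\ge1$ there is a finite constant $L=L(k,a)$ with the following property. For every decomposable graph with $k$ cliques, all Borel spaces $\mathcal X_v$, every parameter of total mass $\alpha\le a$ and all finite measurable partitions,*
$$L^{-1}(\Delta+\alpha\kappa)\le W\le L(\Delta+\alpha\kappa).$$
*Moreover $W\ge\Delta$.*

**Proof.** *Upper bound.* By Kantorovich–Rubinstein duality it suffices to bound $|E\Phi(\bar P)-F(\bar\rho)|$ uniformly over 1-Lipschitz $\Phi$. Proposition 1, applied to $\rho_m$ and to $\bar\rho_m$, gives
$$E[F(\bar\rho_{m+1})\mid Z^m]=\sum_z\bar Q^{(m)}(z)F(\bar\rho_m+\delta_z),\qquad F(\bar\rho_m)=\sum_z\tilde Q^{(m)}(z)F(\bar\rho_m+\delta_z).$$
The table $b_m=\bar Q^{(m)}-\tilde Q^{(m)}$ has zero clique marginals, and it vanishes at $z$ unless all clique entries of $\bar\rho_m$ at $z$ are positive. Lemma 5 with $\theta=\bar\rho_m$ therefore yields
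$$\bigl|E[F(\bar\rho_{m+1})\mid Z^m]-F(\bar\rho_m)\bigr|\le\frac{2k}{m+1}\sum_C\sum_z|b_m(z)|\,w_C(z).$$

The inner sum is at most $2\Delta_m$. For $m\ge1$ it is also at most
$$\frac2{\alpha+m}\sum_{u\in I_C}\min\bigl(2\theta_C(u),\theta_C(u)^{1/2}\bigr)\le\frac{4\alpha+2\sqrt{J_m(\alpha+m)}}{\alpha+m}\lesssim\omega_m.$$
Here we used $|b_m|\le\bar Q^{(m)}+\tilde Q^{(m)}$. We then bounded the mass of the unobserved cells by $\alpha$ and applied the Cauchy–Schwarz inequality to the observed ones, of which there are at most $J_m$. By Lemmas 3 and 4, uniformly in $r$,
$$|EF(\bar\rho_r)-F(\bar\rho)|\lesssim\Delta+\sum_{m\ge1}\frac{E\min(\Delta_m,\omega_m)}m\lesssim\Delta+\sum_{m\ge1}\Bigl(\frac\Delta{m^2}+\frac{\alpha\kappa}{m^{1+1/(72k)}}\Bigr)\lesssim\Delta+\alpha\kappa.$$

On the other hand,
$$|E\Phi(\bar P)-EF(\bar\rho_r)|\le E\|\bar P-\bar Q^{(r)}\|+E\Delta_r+E|\Phi(\tilde Q^{(r)})-F(\bar\rho_r)|.$$
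The first term vanishes as $r\to\infty$ by martingale convergence, since $\bar Q^{(r)}=E[\bar P\mid Z^r]$. The second is $\lesssim\Delta+\alpha\kappa$ by Lemmas 3 and 4. For the third, iterating (6) gives $\|\mu-\nu\|\le2\sum_C\|\mu_C-\nu_C\|$ for Markov tables. Under $HDi(\bar\rho_r)$, each of the finitely many entries of the clique marginals has variance at most $1/r$. So the third term vanishes too, and the upper bound follows.

*Lower bound.* Jensen's inequality gives $W\ge\Delta$. By (5), it remains to show that $W\gtrsim\alpha(Q\otimes Q)(\mathcal B_{U,e})$ for each pair $(U,e)$. Let
$$\psi(\mu)=\|\mu_U-(\mu^e)_U\|.$$
By (6), this is a 4-Lipschitz function of $\mu_U$. Since $\psi(G)=0$, we have $4W\ge E\psi(\bar P)$.

Let $\mathcal A_r$ be the event that $(Z_1,Z_2)\in\mathcal B_{U,e}$ and $Z_{l+2}=Z_l$ for all $l\le2r-2$. By (3) and (7),
$$\Pr(\mathcal A_r)\ge(a+2r)^{-2rk}\frac\alpha{a+1}(Q\otimes Q)(\mathcal B_{U,e}).$$
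On $\mathcal A_r$, the law of $P$ given $Z^{2r}$ is $HDI(\rho+2r\sigma)$, where $\sigma=(\delta_{Z_1}+\delta_{Z_2})/2$. The means and variances of Beta variables show that
$$E[\|P_C-\sigma_C\|\mid Z^{2r}]\lesssim r^{-1/2},\qquad C\in U,$$
the norm now being the variation norm.

The points $Z_1,Z_2$ differ on every separator of $U$. So a point that agrees with one of them on each clique of $U$ agrees with the same one throughout $V_U$. This implies $\|P_U-\sigma_U\|\le2\sum_{C\in U}\|P_C-\sigma_C\|$.

The cells $\bar Z_1,\bar Z_2$ agree on $S_e$ and differ on both $V_{U'}$ and $V_{U''}$, so $\psi(\bar\sigma)=1$. Hence, for some $r$ depending only on $k$ and $a$, we have $E[\psi(\bar P)\mid Z^{2r}]\ge1/2$ on $\mathcal A_r$. Thus $W\ge\Pr(\mathcal A_r)/8$, as required. ■

## 4 Convergence under shrinking partitions

Now let the $\mathcal X_v$ be Polish spaces with fixed metrics, and fix $\rho$. Consider a sequence of finite measurable partitions, not necessarily nested, with associated quantities $W_n,\Delta_n,\kappa_n$. We say that the partitions *shrink at $v$* if, for $X\sim Q$, the diameter of the cell containing $X_v$ tends to zero in probability.

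If they shrink at every vertex of $S$, then
$$E[f(X_S)\mid\bar X_S]\to f(X_S)\ \text{ in }L^1,\qquad f\in L^1(Q_S).\tag{10}$$
This is clear for bounded Lipschitz $f$, and it extends by density because conditional expectations are contractions.

**Theorem 7** *Suppose that the partitions shrink at every vertex belonging to a separator. Then $\kappa_n\to0$, and $W_n\to0$ if and only if $\Delta_n\to0$. The latter holds whenever, for some root, each kernel $Q_i$ with $i\ge2$ in (1) has a density $f_i(s,y)$ with respect to a $\sigma$-finite measure $\lambda_i(dy)$.*

**Proof.** On $\mathcal B_{U,e}$ the separator $S_e$ contains a vertex of $D\setminus\bar D$. For a vertex $v$ of a separator, $\epsilon>0$ and independent $X,X'\sim Q$,
$$\Pr(v\in D\setminus\bar D)\le\Pr(0<\operatorname{dist}(X_v,X'_v)\le\epsilon)+\Pr(\operatorname{diam}\bar X_v>\epsilon).$$
Letting $n\to\infty$ and then $\epsilon\to0$ gives $\kappa_n\to0$. The equivalence follows from Theorem 6.

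For the last claim, the $i$th kernel of $\tilde Q$ is obtained by averaging $Q_i(\cdot\mid s)$ over the cell of $s$ and then discretizing. Replacing the kernels one at a time gives
$$\Delta_n\le\sum_{i\ge2}\int E\bigl|f_i(X_{S_i},y)-E[f_i(X_{S_i},y)\mid\bar X_{S_i}]\bigr|\,\lambda_i(dy).$$
The integrands tend to zero almost everywhere by (10), and they are dominated by the integrable functions $2Ef_i(X_{S_i},y)$. ■

**Remark 8** Theorem 7 gives couplings of vanishing cost in all cases covered by [2, Theorems 4 and 14]. Their assumption on the diameters implies ours by tightness. A kernel that is continuous in total variation is dominated by $\sum_j2^{-j}Q_i(\cdot\mid s_j)$ for a dense sequence $(s_j)$.

The condition $\Delta_n\to0$ is not automatic. On the graph $1-2-3$, let $X_1=X_2=X_3$ be uniform on $[0,1]$. With $n$ equal intervals at the middle vertex and $2n$ at the others, $\Delta_n=1$. With $n$ intervals at all three vertices, $\Delta_n=\kappa_n=0$, so $W_n=0$ although the kernels are not dominated.

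Weak convergence holds even when $\Delta_n$ does not vanish. In the proof, (10) plays the role that strong convergence plays for products of approximating copulas in [10].

**Theorem 9** *Suppose that the partitions shrink at every vertex. Let $G_n$ be any random probability distribution on $\mathcal X$ whose table of cell probabilities for the $n$th partition has law $HDi(\bar\rho)$. Then $G_n$ converges in law to $P\sim HDI(\rho)$, for the topology of weak convergence.*

**Proof.** Random distributions on a Polish space converge in law if their samples of every fixed size do [1, Proposition 7.20]. Fix $m$, and let $M$ and $M_n$ be the distributions of samples of size $m$ from $P$ and $G_n$. By [6, Proposition 3.4.6], it suffices to prove
$$\int\prod_vf_v\,dM_n\to\int\prod_vf_v\,dM$$
for Lipschitz functions $f_v:\mathcal X_v^m\to[-1,1]$.

Equip $\mathcal X_v^m$ with the product partitions, which shrink under $M$. By Proposition 1, both $M$ and $\bar M_n$ are Markov. Moreover $\bar M_n$ and $\bar M$ have the same clique marginals, namely the distributions of samples from $Di(\bar\rho_C)$. On each cell, let $f_{v,n}$ equal the value of $f_v$ at a chosen point of that cell. The mean of $|f_v-f_{v,n}|$ tends to zero under both $M$ and $M_n$.

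Let $\xi\sim M$. Starting from the leaves, define
$$u_i=E\Bigl[\prod_{v\in R_i}f_v(\xi_v)\prod_ju_j\Bigm|\xi_{S_i}\Bigr],\qquad u_{i,n}=E\Bigl[\prod_{v\in R_i}f_{v,n}(\xi_v)\prod_ju_{j,n}\Bigm|\bar\xi_{S_i}\Bigr],$$
where $C_j$ ranges over the children of $C_i$. Each integrand depends only on $\xi_{C_i}$. Factorization (1) for $M$ and for $\bar M_n$ therefore gives
$$u_1=\int\prod_vf_v\,dM,\qquad u_{1,n}=\int\prod_vf_{v,n}\,dM_n.$$
All factors are bounded by one. Induction from the leaves, using (10) for $M$, shows that $u_{i,n}\to u_i$ in $L^1$. The case $i=1$ completes the proof. ■

## 5 Diffuse separators and exact rates

Assume in this section that every $Q_{S_e}$ is diffuse. Then
$$HDI(\rho)=DI(\alpha Q),\qquad HDI(\rho+\delta_x+\delta_{x'})=DI(\alpha Q+\delta_x+\delta_{x'}),\tag{11}$$
where the second identity requires the set on which $x$ and $x'$ differ to be connected. The first identity is known; see [2] and [8].

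To check both, run the Pólya sequence of the Dirichlet process on the right. Each new draw from $Q$ almost surely differs on every separator from all points already present. So, in a predictive distribution, the conditional given a value on $S_e$ is either that of $Q$, or a point mass, or carried by $\{x,x'\}$. In the last case connectedness forces $x$ and $x'$ to agree on $A_e$ or on $B_e$. All predictive distributions are therefore Markov, and hence coincide with those given by Proposition 1.

Let $\nu_S$ be the number of edges of $T$ with separator $S$.

**Proposition 10** *If every $Q_{S_e}$ is diffuse, then, summing over the distinct separators,*
$$\Delta\le W\le\Delta+2\alpha\log2\sum_S(\nu_S+1)\sum_{c\in I_S}\bar Q_S(c)^2.$$

**Proof.** Let $\Gamma\sim Di(\alpha\tilde Q)$. As in [11], take Sethuraman representations [12] of $\bar P\sim Di(\alpha\bar Q)$ and $\Gamma$ with the same weights and maximally coupled locations. This gives $E\|\bar P-\Gamma\|\le\Delta$. It remains to compare $\Gamma$ with $G$.

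Reorder the factors of (4) so that cliques with equal separators are consecutive. Moving a clique directly after an earlier one with the same separator changes none of the sets $S_i$. Consider the group with separator $S$. Let $K^S$ be the product of its $\nu=\nu_S$ kernels, taken independent of $\Gamma$. Let $H$ be the union of the preceding cliques, and let $H'$ be the union of $H$ with the group.

Multiplication by a common kernel preserves the distance between tables. So the coupling cost for $(\Gamma_{H'},G_{H'})$ is at most that for $(\Gamma_H,G_H)$ plus that for $(\Gamma_{H'},\Gamma_HK^S)$. For $H=C_1$ the first of these is zero.

Both $\Gamma_{H'}$ and $\Gamma_HK^S$ have $S$-marginal $Di(\alpha\bar Q_S)$. In both, this marginal and the conditional tables given the cells $c$ are mutually independent. Let $r=\alpha\bar Q_S(c)>0$. The conditional of $\tilde Q_{H'}$ given $c$ is a product $p_0\otimes\dots\otimes p_\nu$. The two conditional tables are thus a $Di(r\,p_0\otimes\dots\otimes p_\nu)$ table and a product of independent $Di(rp_j)$ tables. By Ferguson's representation [7] they can be realized as
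$$\sum_l\pi_{0,l}\,\delta_{(\xi_{0,l},\dots,\xi_{\nu,l})}\qquad\text{and}\qquad\bigotimes_{j=0}^\nu\sum_l\pi_{j,l}\,\delta_{\xi_{j,l}}.$$
Here $\xi_{j,l}\sim p_j$, each $(\pi_{j,l})_l$ lists the normalized jumps of a gamma process on $[0,r]$ in decreasing order, and all these objects are independent.

Both tables give mass at least $\prod_j\pi_{j,1}$ to the point $(\xi_{j,1})_j$. Their distance is therefore at most $2\sum_j(1-\pi_{j,1})$. The largest gamma jump has distribution function $e^{-rE_1(x)}$, where $E_1(x)=\int_x^\infty e^{-s}s^{-1}ds$. The sum of the jumps has mean $r$ and is independent of the normalized jumps. This gives the classical formula
$$E\pi_{j,1}=\int_0^\infty e^{-x-rE_1(x)}dx\ \ge\ 1-r\int_0^\infty e^{-x}E_1(x)\,dx=1-r\log2.$$
The expected distance at $c$ is thus at most $2(\nu+1)r\log2$. Weight it by $\bar Q_S(c)$, and sum over cells and groups. ■

Now let $\mathcal X_v=[0,1]$, divided into $n$ equal intervals, and let $Q$ have a strictly positive $C^2$ density $q$ on the closed cube. Put
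$$\Psi=|\nabla\log q|^2-\sum_C|\nabla\log q_C|^2+\sum_e|\nabla\log q_{S_e}|^2.$$
Let $c_v$ be the number of connected components of $\mathcal G$ after deleting $v$. A cut vertex is one with $c_v\ge2$.

**Theorem 11** *In this setting, suppose that $\mathcal G$ is connected and not complete, and let $d=\min_e|S_e|$.*

*i) If $d=1$, then*
$$nW_n\to2\alpha\log2\sum_{v:\,c_v\ge2}c_v\int_0^1q_v(x)^2dx.$$

*ii) If $d=2$, then $0<\liminf n^2W_n\le\limsup n^2W_n<\infty$.*

*iii) If $d\ge3$, then $n^2W_n\to\frac1{24}\int|\Psi(x)|\,q(x)\,dx$.*

**Proof.** For $A\subset V$ and a cell $z$ with centre $x$, Taylor's formula gives, uniformly in $z$,
$$\bar Q_A(z_A)=n^{-|A|}q_A(x_A)\Bigl(1+\frac{\nabla^2\log q_A+|\nabla\log q_A|^2}{24n^2}+o(n^{-2})\Bigr),$$
where $\nabla^2$ is the Laplacian. Since $q=\prod_Cq_C/\prod_eq_{S_e}$ and $\tilde Q=\prod_C\bar Q_C/\prod_e\bar Q_{S_e}$, the Laplacians cancel in $\bar Q-\tilde Q$. Hence
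$$n^2\Delta_n\to\frac1{24}\int|\Psi|q,\qquad n^{|S|}\sum_c\bar Q_S(c)^2\to\int q_S^2.$$
Proposition 10 now proves iii) and the upper bound in ii). For the lower bound in ii), note that $D=V$ almost surely. If $|S_e|=2$, then $\kappa_n\ge\Pr(\bar D=V\setminus S_e)$, which is of order $n^{-2}$, and Theorem 6 applies.

We turn to i). For each component $\Lambda$ of $\mathcal G$ with $v$ deleted, the cliques meeting $\Lambda$ form a subtree $U$ with $V_U=\Lambda\cup\{v\}$. A separator meets $\Lambda$ exactly when its edge lies in $U$. These subtrees partition the cliques, and the edges between them are those with separator $\{v\}$. Thus $\nu_{\{v\}}=c_v-1$, and Proposition 10 gives the required upper limit.

For the lower limit, call two distinct cells *close* if they agree in at least two coordinates. Put
$$\Phi(\mu)=2\max_{\{z,z'\}\text{ close}}\min(\mu(z),\mu(z')).$$
This function is 1-Lipschitz on probability tables. Write $P=\sum_l\gamma_l\delta_{X_l}$ in Sethuraman's form. A cell first visited by $X_j$ has mass at most $\sum_{l\ge j}\gamma_l$, and so
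$$E\Phi(\bar P)\le2\sum_{i<j}\Bigl(\frac\alpha{1+\alpha}\Bigr)^{j-1}\Pr(\bar X_i,\bar X_j\text{ are close})=O(n^{-2}).$$
Let $\chi(z,z')=1/\max(G(z),G(z'))$ if $\{z,z'\}$ is the unique maximizing pair in $\Phi(G)$, and let $\chi(z,z')=0$ otherwise. For a sample $Z,Z'$ from $G$ we have $E[\chi(Z,Z')\mid G]\le\Phi(G)$. Therefore
$$W_n\ge E\chi(Z,Z')-O(n^{-2}).\tag{12}$$

Fix a cut vertex $v$ and one of its components $\Lambda$, with subtree $U$. Suppose that $z,z'$ differ exactly on $\Lambda$; such cells are close. Cliques and separators outside $U$ contribute factors $1+O(1/n)$ to the predictive probability, so
$$Q[\bar\rho+\delta_z](z')=\frac\alpha{1+\alpha}\tilde Q_U(z'_U)\bigl(1+O(1/n)\bigr).$$
All entries of $\tilde Q$ are of order $n^{-|V|}$. Summing over $z'$ and averaging over $z\sim\tilde Q$ thus gives
$$n\Pr(Z,Z'\text{ differ exactly on }\Lambda)\to\frac\alpha{1+\alpha}\int q_v^2.\tag{13}$$

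Take any sequence of such pairs $(z,z')$, with centres $x,x'$, and condition on $(Z,Z')=(z,z')$. Then $G\sim HDi(\bar\rho')$, where $\rho'=\rho+\delta_x+\delta_{x'}$. By (11),
$$Q[\rho']=\frac{\alpha Q+\delta_x+\delta_{x'}}{\alpha+2}.$$
Pairs formed from $x,x'$ have $D=\bar D$. A draw from $Q$ shares a coordinate interval with a given point with probability $O(1/n)$. So the value of $\kappa$ for $\rho'$ is $O(1/n)$, and by Lemma 3 with $m=2$ so is the value of $\Delta$. By Theorem 6 and (11), there is a coupling with
$$E\|G-(\zeta_1\delta_z+\zeta_2\delta_{z'}+\zeta_3\bar P)\|=O(1/n),$$
where $\zeta\sim Di(1,1,\alpha)$ is independent of $P$.

For fixed $j$, with probability tending to one, the cells $\bar X_1,\dots,\bar X_j$ share no coordinate with each other or with $z,z'$. On this event, every close pair other than $\{z,z'\}$ contains a cell whose $G$-mass is at most $\sum_{l>j}\gamma_l$ plus the coupling error. The same bound holds for $|G(z)-\zeta_1|$ and $|G(z')-\zeta_2|$. Letting $n\to\infty$ and then $j\to\infty$ shows that $\chi(z,z')$ converges in law to $1/\max(\zeta_1,\zeta_2)$.

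The sum $\zeta_1+\zeta_2$ is $Beta(2,\alpha)$ and is independent of the uniform variable $\zeta_1/(\zeta_1+\zeta_2)$. By Fatou's lemma,
$$\liminf_nE[\chi(z,z')\mid Z=z,Z'=z']\ge E\frac1{\max(\zeta_1,\zeta_2)}=2(1+\alpha)\log2.$$
This bound is uniform over the pairs, because the sequence was arbitrary. The events in (13) are disjoint for different choices of $(v,\Lambda)$. Summing their contributions to (12) proves i). ■

## References

[1] Aldous, D. J. Exchangeability and related topics. In *École d'Été de Probabilités de Saint-Flour XIII*, Lecture Notes in Math. 1117. Springer, Berlin, 1985, pp. 1–198.

[2] Asci, C., Nappo, G., and Piccioni, M. The hyper Dirichlet process and its discrete approximations: the single conditional independence model. Preprint, whose numbering we follow. See also: The hyper-Dirichlet process and its discrete approximations: the butterfly model. *J. Multivariate Anal. 97* (2006), 895–924.

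[3] van den Berg, J. A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Comm. Math. Phys. 152* (1993), 161–166.

[4] Blackwell, D., and MacQueen, J. B. Ferguson distributions via Pólya urn schemes. *Ann. Statist. 1* (1973), 353–355.

[5] Dawid, A. P., and Lauritzen, S. L. Hyper Markov laws in the statistical analysis of decomposable graphical models. *Ann. Statist. 21* (1993), 1272–1317.

[6] Ethier, S. N., and Kurtz, T. G. *Markov processes: characterization and convergence.* Wiley, New York, 1986.

[7] Ferguson, T. S. A Bayesian analysis of some nonparametric problems. *Ann. Statist. 1* (1973), 209–230.

[8] Heinz, D. Building hyper Dirichlet processes for graphical models. *Electron. J. Stat. 3* (2009), 290–315. arXiv:0807.3410.

[9] Lauritzen, S. L. *Graphical models.* Oxford University Press, New York, 1996.

[10] Li, X., Mikusiński, P., and Taylor, M. D. Strong approximation of copulas. *J. Math. Anal. Appl. 225* (1998), 608–623.

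[11] Nguyen, X. Borrowing strength in hierarchical Bayes: posterior concentration of the Dirichlet base measure. *Bernoulli 22* (2016), 1535–1571. arXiv:1301.0802.

[12] Sethuraman, J. A constructive definition of Dirichlet priors. *Statist. Sinica 4* (1994), 639–650.
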